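\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\rob{\rho_u^{\mathrm{ob}}}

\title{How Much Must a Given Terminal Talk?\\
Secret Key Capacity with One Rate-Limited Terminal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Kashyap and Sankarasubramaniam gave a condition under which every terminal of the multiterminal source model must talk in order to achieve secret key capacity. We determine how much a given terminal must talk when the others are unrestricted, for every finite-alphabet source and every key rate. Under their condition, the least rate at capacity is the mutual information between that terminal and the rest, minus the capacity. More generally, we give a single-letter characterization of the tradeoff between the key rate and the rate of one key-seeking terminal, when each other terminal is either unrestricted or silent. When all terminals seek the key and all may talk, we also find the exact cost of forbidding the given terminal to listen before it speaks, and we prove a strong converse for variable-length communication.
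\end{abstract}

\section{Introduction}\label{sec:intro}

In the multiterminal source model of Csisz\'ar and Narayan \cite{CN04}, $m$ terminals observe correlated memoryless sources over finite alphabets. They use a public channel to agree on a secret key (SK), which must be hidden from an eavesdropper who hears only that channel. The largest possible key rate is the SK capacity $C$, and it is given by a minimum over partitions of the terminals. Mukherjee, Kashyap and Sankarasubramaniam \cite[Theorem~4]{MKS14} proved that if $m\ge3$ and the partition into singletons is the unique minimizer, then $C$ cannot be achieved with any terminal silent. Our subject is the quantitative question behind this theorem: \emph{at what rate must a given terminal $u$ communicate, if the key is to have rate $\gamma$ and the other terminals may talk freely?}

Whether $u$ must talk at all is by now understood. The condition of \cite{MKS14} is not necessary for $m\ge4$ \cite{Chan15,ZLL15}, and the yes/no question was settled by Chan et al.\ using the capacity formula of Gohari and Anantharam \cite{GA10} for silent terminals; see \cite{Chan15} and the account in \cite[Section~I]{CMKZ18}. On rates, the closest result is a lower bound of Chan, Mukherjee, Kashyap and Zhou \cite[Theorem~4.1]{CMKZ17} on the total rate of a set of terminals. It was shown to be tight for pairwise independent network (PIN) models on trees and for minimally connected hypergraphical sources \cite{CMKZ17,ZC18}. Chan \cite{Chan19} gave a more general outer bound, and used it to solve the total-rate problem for hypergraphical sources. For two terminals that are both rate-limited, the characterizations in \cite{Tyagi13,LCV17} involve an unbounded number of auxiliary variables.

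We answer the question for all sources, with no restriction on interaction. The bound of \cite{CMKZ17} turns out to be always tight for a single terminal. Under the hypothesis of \cite{MKS14}, the least rate of $u$ at capacity is exactly
\[
I(X_u;X_{[m]\setminus\{u\}})-C>0 .
\]
The optimal protocol has $u$ speak last. It decodes the observations of the other speakers and then broadcasts a hash of \emph{their} observations, in the manner of a decode-and-forward relay \cite{CEG79}. We also solve the problem when some terminals must remain silent, and when some of the unrestricted terminals are helpers that do not need the key. This extends the capacity theorems of \cite{CN04,GA10} to the case of one rate-limited, key-seeking terminal. Our minima concern one terminal at a time; we do not claim that a single protocol attains them for all terminals.

Section~\ref{sec:prelim} contains the model and some tools, and Section~\ref{sec:rate} proves the results just described. The last two sections assume that there are no helpers or silent terminals. Section~\ref{sec:obl} finds the least rate of a terminal that must speak without listening. For sources of full support it is strictly larger whenever that terminal has to talk at a positive rate. Section~\ref{sec:strong} shows that the lower bounds hold in almost every run of a good protocol, even when the speakers are chosen adaptively.

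\section{Preliminaries}\label{sec:prelim}

Terminal $i\in[m]=\{1,\ldots,m\}$ observes $X_i^n$, where $X_{[m]}^n$ consists of $n$ i.i.d.\ copies of a tuple of random variables (rvs) $X_i$ with finite alphabets $\cX_i$. We write $X_B=(X_i:i\in B)$ and $r(B)=\sum_{i\in B}r_i$. Logarithms are to base 2. A communication $\bF=(F_1,F_2,\ldots)$ is a finite sequence of transmissions made according to a fixed schedule. Each $F_j$ is a function of its sender's observation and of $F^{j-1}=(F_1,\ldots,F_{j-1})$, with values in a finite set $\mathcal F_j$. The \emph{rate of terminal $u$} is $\frac1n\sum_j\log|\mathcal F_j|$, summed over the transmissions of $u$.

Fix a set $A\subseteq[m]$ of key-seeking terminals with $|A|\ge2$, a terminal $u\in A$, and a set $Q\subseteq A\setminus\{u\}$ of silent terminals. The terminals in
\[
T=[m]\setminus(Q\cup\{u\})
\]
are unrestricted. The \emph{basic model}, which is the one in \cite{MKS14}, has $A=[m]$ and $Q=\emptyset$.

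\begin{definition}
A pair $(\gamma,R)$ of non-negative numbers is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there are a communication $\bF$ and a function $K$ of $X_{[m]}^n$ such that
\begin{itemize}
\item[(i)] the terminals in $Q$ are silent, and $u$ has rate at most $R+\epsilon$;
\item[(ii)] each $a\in A$ recovers $K$ from $(X_a^n,\bF)$ with error probability at most $\epsilon$;
\item[(iii)] $I(K;\bF)\le\epsilon$ and $\frac1nH(K)\ge\gamma-\epsilon$.
\end{itemize}
The least $R$ for which $(\gamma,R)$ is achievable is denoted by $\rho_u(\gamma)$; it is $\infty$ if there is none.
\end{definition}

Our converse proofs use only the weaker secrecy condition $I(K;\bF)\le n\epsilon$.

For a set $V$ of at least two terminals and a partition $\cP$ of $V$ with $|\cP|\ge2$, put
\[
\Delta(\cP)=\frac1{|\cP|-1}\Bigl[\sum_{B\in\cP}H(X_B)-H(X_V)\Bigr].
\]
By \cite[Theorem~1]{CN04} and \cite[Theorem~1.1]{CZ10}, the SK capacity of the source $X_V$, under either secrecy condition, is
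\begin{equation}
\bI(X_V)\triangleq\min_{\cP}\Delta(\cP)
=H(X_V)-\min\bigl\{r(V): r(B)\ge H(X_B|X_{V\setminus B})\ \ \forall B\subsetneq V\bigr\}.
\label{eq:cap}
\end{equation}
The constraints on the right describe the rates of communication for omniscience. We write $C=\bI(X_{[m]})$, and call a partition $\cP$ of $[m]$ a \emph{minimizer} if $\Delta(\cP)=C$. The partition of $[m]$ into singletons is $\cS$.

We use typical sequences, the Slepian--Wolf theorem, the covering lemma and the support lemma as in \cite{EGK11}. We also need two standard facts. The first is the leftover hash lemma \cite[Lemmas~2.2 and~2.4]{DORS08}, applied to $U^n$ conditioned on being typical; compare \cite[Lemma~B.3]{CN04}. The second is proved in Appendix~A.

\begin{lemma}\label{lem:hash}
Let $U$ be a function of $X_{[m]}$. For each $n$, let $\bF$ be a function of $X_{[m]}^n$ taking at most $2^{n\beta}$ values. If $0<\gamma<H(U)-\beta$, there are $\lceil n\gamma\rceil$-bit functions $K$ of $U^n$ with $\lceil n\gamma\rceil-H(K|\bF)\to0$.
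\end{lemma}

\begin{lemma}\label{lem:quant}
Let $D\subseteq[m]\setminus\{u\}$, and let $W$ be a finite-valued rv such that $W-(X_D,X_u)-X_{[m]}$ is a Markov chain. For $\delta>0$ and large $N$, there is a function $L$ of $(X_D^N,X_u^N)$ such that
\[
\bigl|\tfrac1NH(L|X_E^N)-I(W;X_u|X_E)\bigr|\le\delta
\qquad\text{whenever } D\subseteq E\subseteq[m].
\]
\end{lemma}

For $T\neq\emptyset$, define
\begin{equation}
g_T(\gamma)=\max_{\cP}\Bigl[(|\cP|-1)\gamma-\sum_{B\in\cP}H(X_B)+H(X_T)\Bigr],
\label{eq:g}
\end{equation}
where $\cP$ ranges over \emph{all} partitions of $T$. The one-cell partition contributes $0$, so $g_T\ge0$. Let $\cR(\gamma)$ be the set of vectors $(r_i:i\in T)$ with
\[
H(X_B|X_{T\setminus B},X_u)\le r(B)\le H(X_B)-\gamma
\qquad\text{for all non-empty }B\subseteq T .
\]
The next lemma is the Dilworth truncation argument, used for \eqref{eq:cap} in \cite{Chan15}.

\begin{lemma}\label{lem:dil}
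Let $T\neq\emptyset$.\\
\emph{(a)} If $\gamma\le\bI(X_{T\cup\{u\}})$, then $\cR(\gamma)\ne\emptyset$.\\
\emph{(b)} Every $r\in\cR(\gamma)$ satisfies
\begin{equation}
r(T)\le H(X_T)-\gamma-g_T(\gamma),
\label{eq:base}
\end{equation}
and is coordinatewise at most some point of $\cR(\gamma)$ that meets \eqref{eq:base} with equality.
\end{lemma}
\begin{IEEEproof}
(a) Take an optimal $r$ in \eqref{eq:cap} for $V=T\cup\{u\}$. Its restriction to $T$ satisfies the lower bounds. For non-empty $B\subseteq T$,
\[
r(B)=r(V)-r(V\setminus B)\le H(X_V)-\gamma-H(X_{V\setminus B}|X_B)=H(X_B)-\gamma .
\]

(b) The right side of \eqref{eq:base} equals $\min_{\cP}\sum_{B\in\cP}[H(X_B)-\gamma]$, so \eqref{eq:base} follows by summing upper bounds over cells. Call a non-empty $B$ \emph{tight} if $r(B)=H(X_B)-\gamma$. Increase the coordinates of $r$ one at a time, as far as the upper bounds allow. Every $i\in T$ then lies in a tight set. If tight sets $B,B'$ intersect, submodularity gives
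\[
r(B\cup B')=r(B)+r(B')-r(B\cap B')\ge H(X_B)+H(X_{B'})-H(X_{B\cap B'})-\gamma\ge H(X_{B\cup B'})-\gamma,
\]
so their union is tight. The maximal tight sets therefore form a partition $\cP$ of $T$, and $r(T)=\sum_{B\in\cP}[H(X_B)-\gamma]$. This forces equality in \eqref{eq:base}.
\end{IEEEproof}

\section{The Least Rate of a Terminal}\label{sec:rate}

We state the result in three forms of increasing generality, beginning with the basic model.

\begin{theorem}\label{th:basic}
In the basic model, where $T=[m]\setminus\{u\}$,
\[
\rho_u(\gamma)=g_T(\gamma)\qquad\text{for }0\le\gamma\le C .
\]
Moreover, $\rho_u(C)\le I(X_u;X_T)-C$, with equality iff $\{u\}$ is a cell of some minimizer. In particular, if $m\ge3$ and $\cS$ is the unique minimizer, then $\rho_u(C)=I(X_u;X_T)-C>0$ for every $u$.
\end{theorem}

The inequality $\rho_u\ge g_T$ is the bound of \cite{CMKZ17}; our contribution to this theorem is achievability. For $m\ge3$, an equivalent statement is that the largest key rate when $u$ is limited to rate $R$ is the smaller of $C$ and
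\[
\min_{\cP}\Bigl[\Delta(\cP)+\frac{R}{|\cP|-1}\Bigr],
\]
where $\cP$ ranges over partitions of $T$ with at least two cells.

It is useful to compare this with communication for omniscience. Suppose that $\cS$ is a minimizer. An optimal vector in \eqref{eq:cap} for $V=[m]$ has $r_i\le H(X_i)-C$ for each $i$, and summing shows that these are equalities. Optimal omniscience thus makes $u$ exceed its least rate by $H(X_u|X_T)$.

As an example, consider the \emph{noisy parity source} on $m\ge3$ terminals. Here $X_1,\ldots,X_{m-1}$ are independent uniform bits and $X_m=X_1\oplus\cdots\oplus X_{m-1}\oplus Z$, where $Z$ is an independent Bernoulli$(p)$ rv with $0<p<\frac12$. Let $h$ be the binary entropy function and $c=1-h(p)$. Any $m-1$ of the $X_i$ are independent, so $\Delta(\cP)=c/(|\cP|-1)$ for partitions of $[m]$. Hence $\cS$ is the unique minimizer, and
\begin{equation}
C=\frac{c}{m-1},\qquad \rho_u(C)=\frac{m-2}{m-1}\,c .
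\label{eq:parity}
\end{equation}
As $p\to\frac12$, the least rate tends to $0$, while the omniscience rate $1-C$ tends to $1$.

When some terminals are silent, $u$ may also have to describe part of its own observation. The two costs add.

\begin{theorem}\label{th:silent}
Let $A=[m]$ and $T\ne\emptyset$. If $0\le\gamma\le\bI(X_{T\cup\{u\}})$ and $\gamma\le I(X_T,X_u;X_q)$ for all $q\in Q$, then
\[
\rho_u(\gamma)=g_T(\gamma)+\min_W I(W;X_u|X_T),
\]
where the minimum is over finite-valued $W$ with $W-(X_T,X_u)-X_Q$ and $I(X_T,W;X_q)\ge\gamma$ for all $q\in Q$. For larger $\gamma$, $\rho_u(\gamma)=\infty$.
\end{theorem}

Both theorems follow from the next one, which also allows helpers.

\begin{theorem}\label{th:general}
Let $|A|\ge2$, $u\in A$ and $Q\subseteq A\setminus\{u\}$. The pair $(\gamma,R)$ is achievable iff there are a finite-valued $W$ with $W-(X_T,X_u)-X_Q$, and non-negative numbers $r_i$, $i\in T\cup\{u\}$, such that $r_u\le R$ and
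\begin{align}
r(B)&\ge H(X_B|X_{T\setminus B},X_u) &&\forall B\subseteq T,\label{eq:a}\\
r(B)+r_u&\ge H(X_B|X_{T\setminus B},X_a)+I(W;X_u|X_T,X_a) &&\forall a\in A\setminus\{u\},\ B\subseteq T\setminus\{a\},\label{eq:b}\\
r(T)+r_u&\le H(X_T)+I(W;X_u|X_T)-\gamma .\label{eq:c}
\end{align}
The set $B$ may be empty. It suffices to let $W$ take $|\cX_T||\cX_u|+|Q|$ values.
\end{theorem}

For $m=2$ and $T=\emptyset$, this is the one-way tradeoff of Csisz\'ar and Narayan \cite{CN00}. We prepare for the proof with two lemmas. The first gives the protocol.

\begin{lemma}\label{lem:protocol}
Let $L$ be a function of $(X_T,X_u)$. Suppose that non-negative numbers $r_i$, $i\in T\cup\{u\}$, satisfy \eqref{eq:a} and
\begin{equation}
r(B)+r_u\ge H(X_B,L|X_{T\setminus B},X_a)\qquad\forall a\in A\setminus\{u\},\ B\subseteq T\setminus\{a\}.
\label{eq:bL}
\end{equation}
Then $(\gamma,r_u)$ is achievable whenever $0\le\gamma\le H(X_T,L)-r(T)-r_u$.
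\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$. For $i\in T$, assign to each sequence $x_i^n$ one of $\lceil2^{n(r_i+\eta)}\rceil$ bins. Also assign to each pair $(x_T^n,l^n)$ one of $\lceil2^{n(r_u+\eta)}\rceil$ bins. All assignments are uniform and independent.

First, each $i\in T$ announces the bin of $X_i^n$. By \eqref{eq:a} and the Slepian--Wolf theorem, $u$ decodes $X_T^n$ with vanishing error probability. It then computes $L^n$ and announces the bin of $(X_T^n,L^n)$. By a union bound, we may analyze the other decoders as if this last bin were always correct.

Terminal $a\in A\setminus\{u\}$ looks for the unique pair $(x_T^n,l^n)$ that is jointly typical with $X_a^n$ and matches all the announced bins. If $a\in T$, it requires $x_a^n=X_a^n$. The true pair qualifies with probability tending to $1$. For a wrong candidate, let $B=\{i\in T:x_i^n\ne X_i^n\}\subseteq T\setminus\{a\}$. With a small enough typicality parameter, at most
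\[
2^{n[H(X_B,L|X_{T\setminus B},X_a)+\eta/2]}
\]
candidates have a given $B$. Each must match the bins of the terminals in $B$ and the bin of $u$, which has probability at most $2^{-n[r(B)+r_u+\eta]}$. By \eqref{eq:bL}, the error probability vanishes.

So, for some fixed assignments, all terminals in $A$ recover $(X_T^n,L^n)$. For large $n$, the total rate is at most $r(T)+r_u+(m+1)\eta$. Apply Lemma~\ref{lem:hash} with $U=(X_T,L)$, and let $\eta\to0$.
\end{IEEEproof}

\medskip
The second lemma extracts rates from an arbitrary protocol. It adapts the converse argument of \cite{CN04}; see also \cite[Theorem~1]{Chan19}.

\begin{lemma}\label{lem:conv}
Consider a sequence of protocols achieving $(\gamma,R)$, with $\epsilon\to0$ as $n\to\infty$. Let $K'$ be the estimate of the key at $u$, and let $J=(K',\bF)$. For each $n$, there are non-negative numbers $r_i$, $i\in T\cup\{u\}$, with $r_u\le R+o(1)$ and the following properties.\\
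\emph{(a)} $n[r(T)+r_u]\le H(X_T^n,J)-n\gamma+o(n)$.\\
\emph{(b)} If $B\subseteq T$, and an rv $Y$ determines both $X_{T\setminus B}^n$ and $X_a^n$ for some $a\in A$, then
\[
H(X_B^n,J|Y)\le n[r(B)+r_u]+o(n).
\]
\emph{(c)} The term $r_u$ may be omitted in \emph{(b)} if each transmission of $u$ is a function of $Y$ and the preceding communication.
\end{lemma}
\begin{IEEEproof}
Both $K$ and $K'$ take at most $|\cX_{[m]}|^n$ values, and each $a\in A$ recovers $K'$ with error probability at most $2\epsilon$. By Fano's inequality, $H(K'|X_a^n,\bF)=o(n)$ and
\[
H(K'|\bF)\ge H(K|\bF)-H(K|K')\ge n\gamma-o(n).
\]
Let $\phi_i$ be the sum of $H(F_j|F^{j-1})$ over the transmissions of terminal $i$. Define
\[
nr_u=\phi_u,\qquad nr_i=\phi_i+H(X_i^n|J,X_{T\cap[i-1]}^n)\quad(i\in T).
\]
Then $r_u\le R+o(1)$. Also $n[r(T)+r_u]=H(\bF)+H(X_T^n|J)=H(X_T^n,J)-H(K'|\bF)$, which gives (a).

For (b) and (c), write
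\[
H(X_B^n,J|Y)=H(\bF|Y)+H(K'|\bF,Y)+H(X_B^n|J,Y).
\]
Transmissions from $T\setminus B$ contribute nothing to the chain-rule expansion of the first term. That term is therefore at most $\phi_u+\sum_{i\in B}\phi_i$, and in case (c) we can omit $\phi_u$. The second term is $o(n)$. The third is at most $\sum_{i\in B}H(X_i^n|J,X_{T\cap[i-1]}^n)$, by the chain rule and removal of conditioning.
\end{IEEEproof}

\medskip
From here on, $X_B^{-t}$ denotes $X_B^n$ with its $t$th sample $X_{B,t}$ deleted.

\begin{IEEEproof}[Proof of Theorem~\ref{th:general}]
For the ``if'' part, take $L$ from Lemma~\ref{lem:quant} with $D=T$. By \eqref{eq:b},
\[
H(X_B^N,L|X_{T\setminus B}^N,X_a^N)=NH(X_B|X_{T\setminus B},X_a)+H(L|X_T^N,X_a^N)\le N[r(B)+r_u+\delta].
\]
So Lemma~\ref{lem:protocol} applies to the source $X_{[m]}^N$, with rates $Nr_i$ for $i\in T$ and $N(r_u+\delta)$ for $u$. By \eqref{eq:c}, the key rate per original sample is
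\[
H(X_T)+\tfrac1NH(L|X_T^N)-r(T)-r_u-\delta\ge\gamma-2\delta .
\]
Now let $\delta\to0$.

For the ``only if'' part, take $J$ and $r$ from Lemma~\ref{lem:conv}. Since the terminals in $Q$ are silent, $J$ is a function of $(X_T^n,X_u^n)$. So is $W_t=(J,X_T^{-t},X_u^{t-1})$, and hence $W_t-(X_{T,t},X_{u,t})-X_{Q,t}$. Let $\tau$ be uniform on $[n]$ and independent of the source. Put $W=(W_\tau,\tau)$, and identify $X_{[m]}$ with $X_{[m],\tau}$. The required Markov chain holds. Since the source is memoryless,
\begin{align*}
H(J|X_T^n)&=I(J;X_u^n|X_T^n)=\sum_tI(W_t;X_{u,t}|X_{T,t})=nI(W;X_u|X_T),\\
H(J|X_T^n,X_a^n)&=\sum_tI(W_t,X_a^{-t};X_{u,t}|X_{T,t},X_{a,t})\ge nI(W;X_u|X_T,X_a)\qquad(a\ne u).
\end{align*}
Up to $o(1)$ terms, Lemma~\ref{lem:conv}(a) now gives \eqref{eq:c}. Part (b) with $Y=(X_{T\setminus B}^n,X_a^n)$ gives \eqref{eq:b}, and part (c) with $Y=(X_{T\setminus B}^n,X_u^n)$ gives \eqref{eq:a}.

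By the support lemma, we may reduce $W$ to the stated number of values while preserving the Markov chain, the law of $(X_T,X_u)$, and the quantities $H(X_u|X_T,W)$ and $H(X_u|X_T,X_q,W)$, $q\in Q$. The $r_i$ are bounded, by \eqref{eq:c}. Passing to a convergent subsequence removes the $o(1)$ terms.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:silent}]
Write $w=I(W;X_u|X_T)$. Since $T\neq\emptyset$, we may increase some $r_i$, $i\in T$, until \eqref{eq:c} is an equality:
\begin{equation}
r(T)+r_u=H(X_T)+w-\gamma .
\label{eq:ceq}
\end{equation}
As $A=[m]$, the constraints \eqref{eq:b} with $a\in T$ say that
\begin{equation}
r(B)+r_u\ge H(X_B|X_{T\setminus B})+w\qquad\forall B\subsetneq T .
\label{eq:bT}
\end{equation}
Given \eqref{eq:ceq}, this is equivalent to $r(T\setminus B)\le H(X_{T\setminus B})-\gamma$ for all $B\subsetneq T$. Thus \eqref{eq:a} and \eqref{eq:bT} together say exactly that $(r_i:i\in T)\in\cR(\gamma)$.

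Next let $a=q\in Q$. The Markov chain gives $I(W;X_u|X_T,X_q)=w-I(W;X_q|X_T)$. Hence \eqref{eq:b} follows from \eqref{eq:bT} when $B\ne T$. When $B=T$, it becomes $I(X_T,W;X_q)\ge\gamma$ by \eqref{eq:ceq}.

The constraints on $W$ and on $(r_i:i\in T)$ are now separate, and we must minimize $r_u=[H(X_T)-\gamma-r(T)]+w$. In the stated range of $\gamma$, the bracket has minimum $g_T(\gamma)$ by Lemma~\ref{lem:dil}, and $W=X_u$ is feasible. This proves the formula.

Finally, if $\gamma>I(X_T,X_u;X_q)$ for some $q\in Q$, no $W$ is feasible. A rate $\gamma>\bI(X_{T\cup\{u\}})$ is excluded by \eqref{eq:cap}, because $K'$ is a weakly secret key for the source $X_{T\cup\{u\}}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:basic}]
When $Q=\emptyset$, a constant $W$ is feasible in Theorem~\ref{th:silent}, so $\rho_u(\gamma)=g_T(\gamma)$. Let $\cP$ be a partition of $T$ with $k\ge1$ cells, and let $\cP'=\cP\cup\{\{u\}\}$. Then $k\Delta(\cP')=\sum_{B\in\cP}H(X_B)-H(X_T)+I(X_u;X_T)$. At $\gamma=C$, the term of $\cP$ in \eqref{eq:g} is therefore
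\[
I(X_u;X_T)-C-k[\Delta(\cP')-C].
\]
The bracket is non-negative, and vanishes iff $\cP'$ is a minimizer. This proves the second assertion. If $m\ge3$ and $\cS$ is the unique minimizer, then $I(X_u;X_T)=\Delta(\{\{u\},T\})>C$, which proves the third.
\end{IEEEproof}

\section{Speaking Without Listening}\label{sec:obl}

The capacity $C$ can be achieved without interaction \cite{CN04}, but in Lemma~\ref{lem:protocol} terminal $u$ waits for the others. We now determine what is gained by waiting. Call $u$ \emph{oblivious} if its transmissions are functions of $X_u^n$ alone; the other terminals may still interact. Let $\rob(\gamma)$ be the least rate of an oblivious $u$.

\begin{theorem}\label{th:obl}
In the basic model, for $0\le\gamma\le C$,
\[
\rob(\gamma)=g_T(\gamma)+\min_W I(W;X_u|X_T).
\]
The minimum is over finite-valued $W$ with $W-X_u-X_T$ for which some $r\in\cR(\gamma)$ satisfies
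\begin{equation}
r(B)\ge H(X_B|X_{T\setminus B},W)\qquad\forall B\subsetneq T .
\label{eq:d}
\end{equation}
This rate is achievable with all terminals oblivious.
\end{theorem}

Key generation with a rate-limited helper who speaks first was introduced in \cite{CN00}. The auxiliary rv in our converse is of the kind used by Wagner and Anantharam \cite{WA08}, and the theorem parallels the optimality of compress-and-forward for oblivious relays \cite{SES11}.

\begin{IEEEproof}
We begin with the converse. Let $G$ be the collection of transmissions of $u$. Take $J$ and $r$ from Lemma~\ref{lem:conv}, and put $v=\frac1nH(J|X_T^n)\le H(X_u)$. Up to $o(1)$ terms, that lemma gives \eqref{eq:a}, the inequalities \eqref{eq:bT} with $v$ in place of $w$, and $r(T)+r_u\le H(X_T)+v-\gamma$.

This time let $W_t=(G,X_T^{-t})$ and $W=(W_\tau,\tau)$. Since $G$ is a function of $X_u^n$, we have $W-X_u-X_T$. For $B\subsetneq T$, Lemma~\ref{lem:conv}(c) with $Y=(X_{T\setminus B}^n,G)$ gives
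\[
nr(B)+o(n)\ge H(X_B^n|X_{T\setminus B}^n,G)\ge\sum_tH(X_{B,t}|X_{T\setminus B,t},W_t)=nH(X_B|X_{T\setminus B},W).
\]
In addition,
\[
nv\ge I(G;X_u^n|X_T^n)=\sum_tI(W_t,X_u^{t-1};X_{u,t}|X_{T,t})\ge nI(W;X_u|X_T).
\]
The support lemma reduces $W$ to $|\cX_u|+2^{|T|}$ values without changing these single-letter quantities or the Markov chain. So the minimum in the theorem is attained, and we may pass to a limit. Increase some $r_i$, $i\in T$, until \eqref{eq:ceq} holds with $v$ in place of $w$; this preserves \eqref{eq:d}. As in the proof of Theorem~\ref{th:silent}, we get $(r_i:i\in T)\in\cR(\gamma)$. By \eqref{eq:base},
\[
R\ge r_u\ge g_T(\gamma)+v\ge g_T(\gamma)+I(W;X_u|X_T).
\]

For achievability, take feasible $W$ and $r$, and put $w=I(W;X_u|X_T)$. By Lemma~\ref{lem:dil}(b), we may assume equality in \eqref{eq:base}. Then \eqref{eq:ceq} and \eqref{eq:bT} hold with $r_u=g_T(\gamma)+w$. Lemma~\ref{lem:quant} with $D=\emptyset$ gives a function $L$ of $X_u^N$. By the Markov chain, $I(W;X_u|X_{T\setminus B})-w=I(W;X_B|X_{T\setminus B})$. Thus, for non-empty $B\subsetneq T$,
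\begin{align*}
H(X_B^N|X_{T\setminus B}^N,L)&=NH(X_B|X_{T\setminus B})+H(L|X_T^N)-H(L|X_{T\setminus B}^N)\\
&\le N[H(X_B|X_{T\setminus B},W)+2\delta]\le N[r(B)+2\delta].
\end{align*}
For all $B\subsetneq T$, \eqref{eq:bT} gives $H(X_B^N,L|X_{T\setminus B}^N)\le N[r(B)+r_u+\delta]$.

Over many $N$-blocks, let each $i\in T$ bin $X_i^N$ at rate $N(r_i+3\delta)$, and let $u$ bin $L$ at rate $N(r_u+3\delta)$. The two bounds just proved are the Slepian--Wolf conditions for each terminal in $T$ to decode $(X_T^N,L)$. Terminal $u$ knows $L$, and decodes $X_T^N$ by \eqref{eq:a}. By Lemma~\ref{lem:hash} and \eqref{eq:ceq}, any key rate below $\gamma-(3m+1)\delta$ per sample is obtained. Let $\delta\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
In the basic model, suppose that every function of $X_u$ that almost surely equals a function of $X_T$ is constant, as happens when the source has full support. If $0\le\gamma\le C$ and $\rho_u(\gamma)>0$, then $\rob(\gamma)>\rho_u(\gamma)$.
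\end{corollary}
\begin{IEEEproof}
Otherwise, some feasible $W$ has $I(W;X_u|X_T)=0$. Together with $W-X_u-X_T$, this gives $p_{W|X_u}(\cdot|X_u)=p_{W|X_T}(\cdot|X_T)$ almost surely. By hypothesis this conditional law is constant, so $W$ is independent of $X_T$. Let $\cP$ be a partition of $T$ with $k\ge2$ cells. Summing \eqref{eq:d} over the complements of its cells gives
\[
kH(X_T)-\sum_{B\in\cP}H(X_B)\le(k-1)r(T)\le(k-1)[H(X_T)-\gamma].
\]
Hence $g_T(\gamma)=0$, a contradiction.
\end{IEEEproof}

\medskip
The ratio of the two rates can be arbitrarily large. Write $\alpha*p=\alpha(1-p)+(1-\alpha)p$.

\begin{corollary}\label{cor:parity}
For the noisy parity source, $\rob(C)=1-h(\alpha)$, where $\alpha\in(0,\frac12)$ solves $1-h(\alpha*p)=(m-2)C$.
\end{corollary}
\begin{IEEEproof}
Let $Y=X_u\oplus Z$ be the parity of $X_T$, and let $W-X_u-X_T$. We have $I(W;X_T)=I(W;Y)$. For non-empty $B\subseteq T$, $W$ is independent of $X_{T\setminus B}$, so $H(X_B|X_{T\setminus B},W)=|B|-I(W;Y)$. Every point of $\cR(C)$ has $r_i\le1-C$, and $(1-C,\ldots,1-C)\in\cR(C)$. Thus $W$ is feasible iff $I(W;Y)\ge(m-2)C$, that is, iff $H(Y|W)\le h(\alpha*p)$.

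Write $H(X_u|W)=h(\beta)$ with $\beta\le\frac12$. Mrs.\ Gerber's lemma \cite{EGK11} states that $H(Y|W)\ge h(\beta*p)$. So a feasible $W$ has $\beta\le\alpha$, and
\[
I(W;X_u|X_T)=H(Y|W)-H(X_u|W)\ge h(\beta*p)-h(\beta)\ge h(\alpha*p)-h(\alpha).
\]
The last step is data processing: $h(\beta*p)-h(\beta)=I(W';X_u|Y)$ when $W'$ is $X_u$ passed through a binary symmetric channel with crossover probability $\beta$. Such a channel with crossover probability $\alpha$ gives equality throughout. Adding $g_T(C)=1-h(\alpha*p)$ completes the proof.
\end{IEEEproof}

\medskip
As $p\to\frac12$, the expansion $1-h(\frac12-x)\sim2x^2/\ln2$ gives $(1-2\alpha)^2\to\frac{m-2}{m-1}$. For $m=3$, the oblivious rate therefore tends to about $0.399$ bits, whereas $\rho_u(C)\to0$ by \eqref{eq:parity}.

\section{Variable-Length Communication}\label{sec:strong}

In \cite{MKS14}, a terminal counts as silent only if it is silent with probability one. This leaves room for protocols in which a different terminal stays quiet in each run, or which save communication by accepting a constant probability of failure. We treat both possibilities, again in the basic model.

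In a \emph{variable-length protocol}, bits are sent one at a time, and their number is bounded for each $n$. The bits sent so far determine whether the protocol stops and, if it continues, who speaks next. Each bit is a function of its sender's observation and the earlier bits. Let $\ell_u(\bF)$ be the number of bits sent by $u$. At the end, terminal $i$ computes $K_i\in[M]$ from $(X_i^n,\bF)$. The \emph{defect} of the protocol is the total variation distance between the laws of $(K_1,\ldots,K_m,\bF)$ and $(U,\ldots,U,\bF)$, where $U$ is uniform on $[M]$ and independent of $\bF$.

\begin{theorem}\label{th:strong}
Fix a source, $\gamma\ge0$ and $\delta>0$. There is a $\theta>0$ such that, for all large $n$, every variable-length protocol with $M\ge2^{n\gamma}$ and defect $\epsilon$ satisfies
\[
\Pr\bigl[\ell_u(\bF)>n(g_{[m]\setminus\{u\}}(\gamma)-\delta)\ \text{ for all }u\in[m]\bigr]\ge1-\epsilon-2^{-\theta n}.
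\]
\end{theorem}

Suppose that $m\ge3$, that $\cS$ is the unique minimizer, and that $\gamma$ is close enough to $C$. By Theorem~\ref{th:basic} and continuity, all the numbers $g_{[m]\setminus\{u\}}(\gamma)$ are then positive. Thus, outside an event of probability $\epsilon+2^{-\theta n}$, all terminals send linearly many bits in the same run. The proof adapts the hypothesis testing method of Tyagi and Watanabe \cite{TW14}, with the bits of $u$ replaced by coin tosses.

\begin{IEEEproof}
It suffices to consider terminals $u$ with $g\triangleq g_T(\gamma)>0$, where $T=[m]\setminus\{u\}$. Let $\cP$ attain the maximum in \eqref{eq:g}. It has $k\ge2$ cells, and $g=(k-1)\gamma-d$ with $d=\sum_{B\in\cP}H(X_B)-H(X_T)$.

Let $P_0$ be the true law of $(X_T^n,\bF)$. Let $P_1$ be its law when the $X_B^n$, $B\in\cP$, are made independent with their true marginals, and each bit of $u$ is replaced by a fair coin toss. For a transcript $f$, let $\chi_B(x_B^n,f)\in\{0,1\}$ indicate whether the bits of $f$ sent by terminals in $B$ are those prescribed for $x_B^n$. Then
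\[
P_1(x_T^n,f)=2^{-\ell_u(f)}\prod_{B\in\cP}p(x_B^n)\chi_B(x_B^n,f),
\qquad
P_0(x_T^n,f)\le p(x_T^n)\prod_{B\in\cP}\chi_B(x_B^n,f).
\]
So the $X_B^n$ are conditionally independent given $\bF$ under $P_1$. Also, whenever $p(x_T^n)>0$,
\begin{equation}
P_0(x_T^n,f)\le2^{\ell_u(f)+\iota(x_T^n)}P_1(x_T^n,f),
\qquad\text{where }\iota(x_T^n)=\log\frac{p(x_T^n)}{\prod_{B\in\cP}p(x_B^n)} .
\label{eq:change}
\end{equation}

Choose one terminal in each cell $B$, and call its output $K_B$. Put $q_B(\kappa|f)=P_1(K_B=\kappa\mid\bF=f)$. By \eqref{eq:change}, this is defined for every transcript that actually occurs. Let $\lambda=2^{n\delta/(3m)}$, and let $E_u$ be the event that all the $K_B$ equal a common value $\kappa$ with
\begin{equation}
\prod_{B\in\cP}q_B(\kappa|\bF)\le(\lambda/M)^k .
\label{eq:light}
\end{equation}
Conditional independence gives $P_1(E_u)\le\lambda^kM^{1-k}\le2^{n[\delta/3-(k-1)\gamma]}$. By \eqref{eq:change},
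\begin{equation}
P_0\bigl[E_u,\ \ell_u(\bF)\le n(g-\delta),\ \iota(X_T^n)\le n(d+\delta/3)\bigr]\le2^{-n\delta/3}.
\label{eq:short}
\end{equation}

The AM--GM inequality gives $\sum_\kappa\prod_Bq_B(\kappa|f)^{1/k}\le1$. Hence, for each $f$, at most $M/\lambda$ values of $\kappa$ violate \eqref{eq:light}. Under the law of $(U,\ldots,U,\bF)$, each $E_u$ therefore fails with probability at most $1/\lambda$. In the actual protocol, the probability that some $E_u$ fails is then at most $\epsilon+m/\lambda$. Finally, $\iota(X_T^n)$ is a sum of $n$ bounded i.i.d.\ terms of mean $d$, so it exceeds $n(d+\delta/3)$ with exponentially small probability. These bounds, \eqref{eq:short}, and a union bound over $u$ prove the theorem.
\end{IEEEproof}

\section*{Appendix A}

We prove Lemma~\ref{lem:quant}. Put $\eta=\delta/2$. By the covering lemma, we can attach to each $x_D^N$ a list of at most $2^{N[I(W;X_u|X_D)+\eta]}$ sequences $w^N$ such that, with probability tending to $1$, the list of $X_D^N$ contains a sequence jointly typical with $(X_D^N,X_u^N)$. Let $L$ be the first such sequence, or the first in the list if there is none. Then
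\[
H(L|X_D^N)\le N[I(W;X_u|X_D)+\eta].
\]
Since $L$ is a function of $(X_D^N,X_u^N)$ and $W-(X_D,X_u)-X_{[m]}$, the conditional typicality lemma shows that $(L,X_{[m]}^N)$ is jointly typical with probability tending to $1$. Take the typicality parameters small and $N$ large. Counting conditionally typical sequences gives $H(X_B^N|X_{B'}^N,L)\le N[H(X_B|X_{B'},W)+\eta]$ for all $B,B'\subseteq[m]$. Equivalently,
\[
I(L;X_B^N|X_{B'}^N)\ge N[I(W;X_B|X_{B'})-\eta].
\]
The choice $(B,B')=(\{u\},E)$ gives the lower bound on $H(L|X_E^N)$. The choice $(B,B')=(E,D)$ gives
\[
H(L|X_E^N)=H(L|X_D^N)-I(L;X_E^N|X_D^N)\le N[I(W;X_u|X_D)-I(W;X_E|X_D)+2\eta].
\]
By the Markov chain, the right side equals $N[I(W;X_u|X_E)+\delta]$.

\end{document}
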